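# Unary Tokenisation has Approximation Threshold $\log N/\log\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the tokeniser that best compresses a dataset is known to be APX-hard, even over a one-letter alphabet. We determine the order of the best approximation ratio in this setting. For unary datasets of total length $N$, both **bottom-up** and **direct** tokenisation have $O(\log N/\log\log N)$-approximations. These run in quasi-polynomial time, and in polynomial time once the vocabulary budget is at least $\log^{1+\varepsilon}N$. We prove that this ratio is optimal for bottom-up tokenisation unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. For direct tokenisation, we prove it optimal under subexponential hardness of sparse learning parity with noise. From a worst-case assumption on $\mathsf{NP}$ alone, we exclude every ratio $o(\sqrt{\log N/\log\log N})$ for direct tokenisation.

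## 1 Introduction

Before a language model reads a text, a tokeniser cuts that text into subwords. The cost of training and running the model grows with the number of subwords produced. Compression is therefore a standard goal when choosing a tokeniser, and it is the goal that BPE pursues greedily (Sennrich et al., 2016).

How close to optimal compression can an efficient algorithm get? Kastreva et al. (2025) studied this question for direct tokenisers, which are given by a vocabulary, and for bottom-up tokenisers, which are given by a merge sequence. Their main result is that both problems are APX-hard over a binary alphabet, with explicit hardness ratios $1.000002$ and $1.0000001$. Later work raised the binary bounds to nearly linear in the dataset's length $N$, and extended APX-hardness to unary alphabets (see §2.1). In the unary case, which is the most restricted one, these bounds exclude only some fixed constant ratio.

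In this paper, we give matching upper and lower bounds for unary alphabets. Writing $K$ for the vocabulary budget, we prove that:

1. Both problems have $O(\log N/\log\log N)$-approximations in quasi-polynomial time, and in polynomial time if $K\ge\log^{1+\varepsilon}N$ (§3).
2. Bottom-up tokenisation has no $o(\log N/\log\log N)$-approximation unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. For budgets $K\ge N^\delta$, its best polynomial-time ratio is $\Theta(1/\delta)$ unless $\mathsf P=\mathsf{NP}$ (§4).
3. Direct tokenisation has no $o(\sqrt{\log N/\log\log N})$-approximation unless $\mathsf{NP}$ has randomised subexponential algorithms. Under sparse learning parity with noise, it has no $o(\log N/\log\log N)$-approximation (§5).

Removing the second letter of the alphabet thus lowers the achievable ratio exponentially, but the ratio still grows with the dataset.

## 2 Tokenisation

We identify a unary string, or token, with its length. A **dataset** $\mathcal D$ is a list of $M$ positive integers with sum $N$. Strings are written out in full, so running times are measured in $N$. Logarithms have base 2.

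A **direct tokeniser** with budget $K$ is a vocabulary containing the token $1$ and at most $K$ other tokens. It writes each string as a sum of as few vocabulary tokens as possible, with repetition allowed.

A **bottom-up tokeniser** with budget $K$ is a sequence of at most $K$ **merges**. A string $t$ starts as $t$ copies of the token $1$, and the merges are applied in order. The merge $(a,b)$ scans each string from left to right, replacing non-overlapping adjacent occurrences of $a,b$ by the token $a+b$.

Adding tokens or appending merges never lengthens the output. Requiring the budget to be met exactly would therefore give the same optima.

### 2.1 Compression and its Approximation

A tokeniser's **compressed length** is the total number of tokens it produces on $\mathcal D$. We write $\mathrm{OPT}_{\rm dir}$ and $\mathrm{OPT}_{\uparrow}$ for its minimum over direct and bottom-up tokenisers with budget $K$. A **$\rho$-approximation** returns a tokeniser within the budget whose compressed length is at most $\rho$ times this minimum.

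Hardness was first proved over unbounded alphabets (Kozma and Voderholzer, 2024; Whittington et al., 2025). Over binary alphabets, direct tokenisation is now known to be NP-hard to approximate within $N^{1-\varepsilon}$ (Ion et al., 2026; Bastan et al., 2026; Kastreva et al., 2026). Binary bottom-up tokenisation is NP-hard to approximate within $o(N/\log N)$ (Baliga et al., 2026; Kastreva et al., 2026).

Over unary alphabets, strong NP-completeness is due to Kastreva et al. (2025) for the direct problem and to Baliga et al. (2026) for the bottom-up problem. The results closest to ours are APX-hardness of the unary direct problem (Kastreva et al., 2026) and of the unary bottom-up problem (Ion et al., 2026).

### 2.2 A Note on Gaps and Running Times

Our two worst-case reductions take an integer parameter $h\ge1$ and create a gap of order $h$. Larger gaps need longer strings, and hence stronger assumptions.

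**Quasi-polynomial time** means $2^{(\log N)^{O(1)}}$. We write $\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$, and $\mathsf{BPSUBEXP}$ for its bounded-error randomised analogue. Symbols introduced in a reduction are local to that reduction and its proof.

## 3 Unary Tokenisation has Sublogarithmic Approximations

The upper bound is elementary. It adapts the method of grouping binary digits that is familiar from addition chains (Brauer, 1939).

**Theorem 1.** *Fix $\varepsilon>0$. Over a unary alphabet:*

1. *on instances with $K\ge\log^{1+\varepsilon}N$, both problems have polynomial-time $O(1+\log N/\log K)$-approximations;*
2. *on all instances, both problems have quasi-polynomial-time $O(\log N/\log\log N)$-approximations;*
3. *on all instances, bottom-up tokenisation has a polynomial-time $(1+\log N)$-approximation.*

*Proof sketch.* The full proof is in App. A. We split binary expansions into blocks of about $\log(K/\log N)$ bits and build one token for each block value. When $K$ is too small for this, we search exhaustively for part 2 and use powers of two for part 3. ∎

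## 4 Unary Bottom-up Tokenisation is Hard to Approximate Any Better

We introduce our source problem in §4.1, and use it in §4.2 to match Theorem 1.

### 4.1 Gap Vertex Cover

Let $\tau(G)$ be the size of a smallest vertex cover of $G=(V,E)$.

**Fact 1** (Arora et al., 1998; Alimonti and Kann, 2000). *There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. Given a simple cubic graph $G$ on $n$ vertices and an integer $0\le\psi\le n$, distinguish **yes-instances**, where $\tau(G)\le\psi$, from **no-instances**, where $\tau(G)\ge\psi+\gamma n$.*

This additive form follows from the usual multiplicative one (see Baliga et al., 2026, Fact 3), because cubic graphs have $|E|=3n/2$ and $\tau(G)\ge n/2$.

### 4.2 The Bottom-up Threshold is $\log N/\log\log N$

Our plan is to write words into the *digits* of the string-lengths. Several ingredients come from grammar compression. Encoding vertex cover in the size of a grammar goes back to Storer and Szymanski (1982) and Charikar et al. (2005). Baliga et al. (2026) turn an additive grammar gap into a multiplicative tokenisation gap. They use relabelled copies and doubled, anchored codewords, which they credit to Nowicki, and we use versions of both. They also study merges on unary strings through binary expansions.

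Two further issues arise here. Each letter must occupy a fixed digit position. Merges can also borrow across digits, so a token need not be a run of digits.

**Reduction 1.** Take $(G,\psi)$ and $h\ge1$, and greedily compute a proper colouring $\chi:V\to\{0,1,2,3\}$.

*Base words.* Each vertex $v$ has base letters $v_1$ and $v_2$, of types 1 and 2, at levels $3\chi(v)$ and $3\chi(v)+1$. Each edge $e=uv$ with $\chi(u)<\chi(v)$ is a base letter of type 3, at level $3\chi(u)+2$. It has three base words, along which levels increase:
$$u_2\,e,\qquad e\,v_1,\qquad u_1u_2\,e\,v_1v_2 .$$

*Long words.* Let $Q$ be the least positive integer for which $b=\lceil\log(24nhQ^2)\rceil$ satisfies $44b\le\gamma Q$. Then $Q=O(\log(nh))$.

A **letter** is a triple $(i,y,c)$, with a **window** $i\in\{1,\dots,h\}$, a base letter $y$, and $c\in\mathbb Z_Q$. A **tag** is a triple $a\in\mathbb Z_Q^3$ with $a_1+a_2+a_3=0$. Copy $(i,a)$ of a base word replaces each base letter $y$ of type $j$ by $(i,y,a_j)$.

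For each base word and each tag $a$, concatenate the copies $(1,a),\dots,(h,a)$ of that word. This gives $M=3|E|Q^2$ **long words**.

*Strings.* Let $\beta=2^b$. Give the $3.5nhQ$ letters distinct codes in $\{1,\dots,\beta-1\}$. For $x=(i,y,c)$, define
$$\mathrm{slot}(x)=12(h-i)+11-\mathrm{level}(y),\qquad \omega_x=\beta^{5\,\mathrm{slot}(x)},$$
$$\mathrm{enc}(x)=\big(\mathrm{code}(x)\,\beta^4+\beta^2+\mathrm{code}(x)\big)\,\omega_x .$$
Slots strictly decrease along each long word. The dataset has one string per long word, whose length is the sum of the encodings of its letters. The budget is
$$K=K_0+hQ^2(7|E|+\psi)-M,\qquad K_0=22nhQb .$$

These choices give
$$K_0\le\tfrac{\gamma}{2}nhQ^2,\qquad 6nhQ^2\le K,\qquad K+1\le12nhQ^2\le\beta/2. \tag{1}$$
Every string has length between $2^h$ and $\beta^{60h}$. Since $M\le K$ and $\beta\le8K\le K^2$, we also have
$$2^h\le N\le K^{121h}. \tag{2}$$
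The reduction runs in time polynomial in $N$.

**Theorem 2.** *Reduction 1 maps yes-instances to instances with $\mathrm{OPT}_\uparrow=M$, and no-instances to instances with $\mathrm{OPT}_\uparrow\ge(1+\gamma h/9)M$.*

*Proof sketch.* We treat the two directions separately.

**Forward step** (Lemma 2 in App. B). The first $K_0$ merges turn each letter into one token. A small vertex cover then lets the remaining merges collapse every long word.

**Backward step** (Lemma 3 in App. C). We place one marker per letter inside each unary string. Borrowing is limited enough that a token covering at least two markers reveals, through its length, exactly which letters it covers. Any merge sequence thus gives a grammar for the long words. This grammar pays for a vertex cover in each of the $hQ^2$ copies. ∎

**Corollary 1.** *Unary bottom-up tokenisation has:*

1. *no polynomial-time $(c/\delta)$-approximation on instances with $K\ge N^\delta$, unless $\mathsf P=\mathsf{NP}$, where $c>0$ is an absolute constant and $\delta\in(0,1/121]$ is any fixed value;*
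2. *no quasi-polynomial-time $(\log N)^{1-\varepsilon}$-approximation for any $\varepsilon>0$, unless $\mathsf{NP}$ has quasi-polynomial-time algorithms;*
3. *no quasi-polynomial-time $o(\log N/\log\log N)$-approximation, even when $K\ge\log^2N$, unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$.*

*Proof.* A ratio below $1+\gamma h/9$ separates the two cases of Theorem 2. By (1) and (2), $\log N=O(h\log(nh))$.

For part 1, take $h=\lfloor1/(121\delta)\rfloor$. Then $N$ is polynomial in $n$, and $K\ge N^\delta$ by (2).

For part 2, take $h=\lceil\log n\rceil^{\lceil1/\varepsilon\rceil}$. Then $N$ is quasi-polynomial in $n$ and $\log N=O(h^{1+\varepsilon})$, so $(\log N)^{1-\varepsilon}=o(h)$.

For part 3, take $h=\lceil n^\alpha\rceil$ for a small constant $\alpha>0$. By (2), $\log\log N\ge\alpha\log n$, so $\log N/\log\log N=O(h/\alpha)$. Also, $K\ge n\ge\log^2N$ for large $n$. The algorithm would solve gap vertex cover in time $2^{n^{O(\alpha)}}$, and $\alpha$ is arbitrary. ∎

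Parts 1 and 3 match Theorem 1 up to constant factors.

## 5 Unary Direct Tokenisation is Hard to Approximate

A direct tokeniser may use any integers as tokens, so the digit argument above does not apply. We instead use random string-lengths, which force a short tokenisation to respect linear relations. We give a worst-case reduction in §5.1 and a tight average-case one in §5.2.

### 5.1 Worst-case Hardness Reaches $\sqrt{\log N/\log\log N}$

Each edge will have a block of strings that can be built cheaply from either of two token sets, one per endpoint. Each vertex will have test strings, which are cheap when all its edges choose its side.

**Reduction 2.** Take $(G,\psi)$ and $h\ge1$. Let $\eta=1/\lceil10/\gamma\rceil$, and define the integers
$$\lambda=15h/\eta^2,\qquad k=16\lambda/\eta,\qquad R=nk,\qquad q=kR,$$
$$r=6000q^2,\qquad w=\lambda r,\qquad d=|E|w,\qquad p=R^{13h\lambda/\eta}.$$
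All random choices below are uniform and independent.

*Matrices.* Form two $w\times w$ matrices $B_0$ and $B_1$, each equal to $8I$ plus seven random permutation matrices. For each edge $e=uv$, with its endpoints in a fixed order, set $B_{e,u}=B_0$ and $B_{e,v}=B_1$.

*Edge strings.* For each edge $e$, draw $x_e\in\{30p+1,\dots,31p\}^w$ and put its entries in $\mathcal D$. For each endpoint $u$ of $e$, let $z_{e,u}=\lfloor B_{e,u}^{-1}x_e\rfloor$, rounded entrywise.

*Test strings.* The $3w$ **ports** of a vertex $u$ are the triples $(e,u,i)$ with $u\in e$ and $1\le i\le w$. Such a port has value $(z_{e,u})_i$. Each vertex has $r$ **tests**. A test draws $12000k$ ports of its vertex, with replacement, and puts the sum of their values in $\mathcal D$.

There are $M=d+nr$ strings, and the budget is $K=d+\psi r$.

Each matrix $B_j$ has row sums 15 and satisfies $\|B_jy\|_\infty\ge(8-7)\|y\|_\infty$. It is therefore invertible, and every entry of $B_j^{-1}x_e$ is within $p$ of $2p$. All port values thus lie in $[p,3p]$. It follows that
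$$h\le\log N=O(h^2\log(nh)). \tag{3}$$
The reduction runs in time polynomial in $N$. Its uniform choices can be simulated by fair coins with negligible error.

**Theorem 3.** *Let $C=44+192000/\eta$. On a yes-instance, Reduction 2 always gives $\mathrm{OPT}_{\rm dir}\le Cnw$. On a no-instance, it gives $\mathrm{OPT}_{\rm dir}>hnw$ with probability at least $0.95$.*

*Proof sketch.* We again treat the two directions separately.

**Forward step** (Lemma 4 in App. D). The tests of cover vertices become tokens. Each edge supplies its port values to its endpoint outside the cover, if it has one.

**Backward step** (Lemma 5 in App. E). A short tokenisation gives a matrix with one row per test and rank at most about $\psi r$. On the other hand, we find a set of vertices that covers nearly all edges, and whose tests give nearly independent rows. The rank is therefore at least about $\tau(G)r$. ∎

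**Corollary 2.** *Unary direct tokenisation has:*

1. *no polynomial-time constant-factor approximation, unless $\mathsf{NP}=\mathsf{ZPP}$;*
2. *no quasi-polynomial-time $(\log N)^{1/2-\varepsilon}$-approximation for any $\varepsilon>0$, unless $\mathsf{NP}$ has randomised quasi-polynomial-time algorithms;*
3. *no quasi-polynomial-time $o(\sqrt{\log N/\log\log N})$-approximation, unless $\mathsf{NP}\subseteq\mathsf{BPSUBEXP}$.*

*Proof.* The gap is $h/C$. For part 1, take $h$ to be a large constant. Errors occur only on no-instances, so $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$.

For parts 2 and 3, choose $h$ as in Corollary 1. By (3), these choices give $\log N=O(h^{2+\varepsilon})$ and $\log N/\log\log N=O(h^2/\alpha)$, respectively. In both cases the assumed ratio is $o(h)$. ∎

### 5.2 The Direct Threshold is $\log N/\log\log N$ under Sparse LPN

To close the remaining gap, we use a subexponential version of Alekhnovich's (2003) assumption on sparse learning parity with noise (LPN). Deriving inapproximability from such assumptions follows Feige (2002) and Alekhnovich (2003).

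**Assumption 1.** *There are constants $k\ge3$ and $\delta>0$ such that the following holds for all large $n$. Let $A\in\mathbb F_2^{4n\times n}$ have independent uniform rows of weight $k$. Let $s$ and $v$ be uniform vectors, and let the entries of $e$ be independent bits that equal 1 with probability $n^{-\delta}$. No circuit of size $2^{n^\delta}$ distinguishes $(A,As+e)$ from $(A,v)$ with advantage greater than $n^{-\delta}$.*

**Theorem 4.** *Under Assumption 1, unary direct tokenisation has no quasi-polynomial-time $o(\log N/\log\log N)$-approximation, even when $K\ge\log^2N$.*

*Proof sketch.* The full proof is in App. F. Noisy sums of $k$ hidden integers need $O(1)$ tokens each on average, while uniform integers need $\Omega(\log N/\log\log N)$. A hybrid argument over bit positions shows that the two kinds of dataset are indistinguishable, despite the carries. ∎

## 6 Conclusion and Limitations

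We showed that $\log N/\log\log N$ is the order of the best quasi-polynomial-time approximation ratio for unary tokenisation. The same holds in polynomial time when $K\ge\log^2N$. For bottom-up tokenisers, the lower bound needs only $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$.

Three limitations remain. First, the tight bound for direct tokenisers rests on an average-case assumption. Our worst-case reduction is randomised and reaches only the square root of that bound. Second, for budgets below $\log^{1+\varepsilon}N$, our matching algorithm is not polynomial. For bottom-up tokenisation with unrestricted budgets, this leaves the polynomial-time threshold undetermined by a factor of $\log\log N$. Third, we do not treat optimal pair encoding, or objectives other than compressed length.

## A Proof of Theorem 1

Suppose that all strings are shorter than $2^\ell$, and partition the $\ell$ bit positions into intervals. A **block value** of a string is the part of its binary expansion lying in one interval, taken at its place value, provided this part is nonzero.

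**Lemma 1.** *One can tokenise every string into its block values, in decreasing order, with at most $\ell+\sum_x(\mathrm{ones}(x)-1)$ merges. Here $x$ ranges over the distinct block values in the dataset, and $\mathrm{ones}(x)$ counts the 1-bits of $x$.*

*Proof.* The **doubling merges** $(1,1),(2,2),\dots,(2^{\ell-2},2^{\ell-2})$ turn each string into its binary expansion, in decreasing order. From then on, each token is a sum of successive 1-bits of its string, and its length identifies those bits.

A merge of two pieces from one interval therefore acts only within that interval. It also acts identically on all strings that share a block value there. We process the block values one at a time, joining the current pieces of $x$ with at most $\mathrm{ones}(x)-1$ merges. ∎

*Proof of Theorem 1.* Let $\ell=\lfloor\log N\rfloor+1$. For parts 1 and 2 we may assume that $N$ is large.

For part 1, use intervals of $s=\min\{\ell,\lfloor\log(K/3\ell)\rfloor\}$ bits. The assumption on $K$ gives $s=\ell$ or $s=\Omega(\log K)$. Lemma 1 needs at most $\ell+\lceil\ell/s\rceil s2^s\le3\ell2^s\le K$ merges. Each string is left with at most $\lceil\ell/s\rceil$ tokens, and any tokeniser needs at least one. For the direct problem, use the tokens that these merges create.

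For part 2, apply part 1 if $K\ge\log^2N$. Otherwise, try all $N^{O(K)}$ tokenisers whose tokens have length at most $N$.

For part 3, apply the first $\min\{K,\ell-1\}$ doubling merges. If $K\ge\ell-1$, each string has at most $\ell$ tokens. Otherwise, a string $t$ has at most $t/2^K+K$ tokens. No sequence of $K$ merges creates a token longer than $2^K$, so the optimum uses at least $\max\{1,t/2^K\}$ tokens on $t$. The ratio is then at most $K+1\le\ell$. ∎

## B Proof of Forward Step of Theorem 2

We first record two properties of the long words.

**(P1)** *Two adjacent letters determine the tag.* Adjacent letters always have different types, including across windows. They thus reveal two coordinates of the tag, which fix the third.

**(P2)** *Two adjacent letters from different windows determine the long word.* For the three kinds of base word, their base letters are $(e,u_2)$, $(v_1,e)$ and $(v_2,u_1)$, respectively. Each pair identifies its base word, and (P1) gives the tag.

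**Lemma 2.** *If $\tau(G)\le\psi$, then Reduction 1 gives $\mathrm{OPT}_\uparrow=M$.*

*Proof.* Apply Lemma 1 with one interval of $5b$ bits per slot. Each $\mathrm{enc}(x)$ has at most $2b+1$ ones. As $n\ge4$, we need at most $60hb+7nhQb\le K_0$ merges to tokenise every string into its letters. A token's length now identifies its letters, so further merges act as they would on the long words.

Let $U$ be a vertex cover of size at most $\psi$. In each copy $(i,a)$, first merge $v_1v_2$ for all $v\in U$. Then merge $u_2e$ and $ev_1$ for every edge $e=uv$. By (P1), these merges affect no other copy. They number at most $hQ^2(\psi+2|E|)$ in total.

Every two-letter base word has now become one token. The five-letter word of $e$ has become
$$[u_1u_2]\,[ev_1]\,v_2,\qquad u_1\,[u_2e]\,[v_1v_2],\qquad\text{or}\qquad[u_1u_2]\,e\,[v_1v_2],$$
according to whether $U$ contains only $u$, only $v$, or both. So $5|E|hQ^2$ tokens remain.

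While some string has two or more tokens, merge an adjacent pair in it. This ends after at most $5|E|hQ^2-M$ merges, with one token per string. The three stages use at most $K$ merges. ∎

## C Proof of Backward Step of Theorem 2

Fix a sequence of at most $K$ merges. An **occurrence** $(c,c']$ in a string $t$ is a token that occupies characters $c+1,\dots,c'$ at some stage.

For a letter $x$ of $t$, its **marker** $\pi_x$ is $t$ rounded down to a multiple of $\beta^4\omega_x$. By the definition of $\mathrm{enc}$,
$$(\beta^2+1)\,\omega_x\le t-\pi_x<(\beta^2+\beta)\,\omega_x. \tag{4}$$
In particular, markers increase along the word. An occurrence **covers** $x$ if $c\le\pi_x<c'$, and it is **long** if it covers at least two letters. The letters it covers form a contiguous subword. By "digit $j$" we mean the coefficient of $\beta^j$ in base $\beta$.

A set of words, each of length at least two, is **closed** if each member is a concatenation of two parts that are letters or members. Every member of a closed set has a binary parse tree whose internal nodes are labelled by members.

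**Lemma 3.** *If $\tau(G)\ge\psi+\gamma n$, then Reduction 1 gives $\mathrm{OPT}_\uparrow\ge(1+\gamma h/9)M$.*

Let $L$ be the compressed length under the fixed merges. The proof has four steps.

**Step ①.** *Let $c^*$ be either endpoint of a long occurrence in $t$. For every integer $j\ge0$,*
$$t-c^*\ge\beta^{j+1}/2\quad\Longrightarrow\quad\beta^j\mid c^*. \tag{5}$$

*Proof.* We maintain a split of the current tokens into a **head** and a **tail**. The head is a prefix of tokens that all have the same length $2^s$. Initially $s=0$ and the tail is empty.

The merge $(2^s,2^s)$ pairs the head tokens from the left. We move the unpaired head token, if there is one, to the tail, and we increase $s$ by one. Any other merge can affect the head only by joining its last token to the first tail token. In that case we assign the result to the tail.

Each merge thus moves at most one head token to the tail. Hence the tail always has length at most $K2^s$, and it starts at a multiple of $2^s$. Merges create no new boundaries, so every boundary in the tail was at some stage the start of the tail.

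It follows that each endpoint $c^*$ of a tail token, or of the last head token, is a multiple of some $2^{s'}$ with $t-c^*\le(K+1)2^{s'}$. Since $K+1\le\beta/2$ and $\beta$ is a power of two, (5) holds for such endpoints.

Finally, consider a long occurrence $(c,c']$ with first letter $x$ and last letter $x'$. By (4),
$$t-c'<\beta^3\omega_{x'}<\omega_x\qquad\text{and hence}\qquad c'-c>\beta^2\omega_x. \tag{6}$$
This occurrence is longer than everything that follows it. It must therefore be a tail token or the last head token. ∎

**Step ②.** *Long occurrences of equal length cover the same subword.*

*Proof.* Let $(c,c']$ be a long occurrence in $t$, with length $y$, first letter $x$ and last letter $x'$. Call a slot $\sigma$ **visible** if $y>\beta^{5\sigma+2}$ and digit $5\sigma$ of $y$ is nonzero. Visibility depends only on $y$. We claim that $\mathrm{slot}(x)$ is the largest visible slot.

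Suppose that $\sigma\ge\mathrm{slot}(x)$ and $y>\beta^{5\sigma+2}$. By (5),
$$\beta^{5\sigma+1}\mid c,\qquad\text{so}\qquad y\equiv c'\pmod{\beta^{5\sigma+1}}. \tag{7}$$
As $\pi_{x'}<c'\le t$, the numbers $c'$ and $t$ agree in all digits from $5\,\mathrm{slot}(x')+4$ upwards. Digit $5\sigma$ of $y$ therefore equals digit $5\sigma$ of $t$. Together with (6), this shows that $\mathrm{slot}(x)$ is visible, with digit $\mathrm{code}(x)$.

If a larger slot were visible, then $t$ would have a letter $z$ in that slot. This letter precedes $x$ and is not covered, so $\pi_z<c$. Both numbers are multiples of $\beta\omega_z$, by (7). Then (4) gives $y\le t-c<\beta^2\omega_z$, which contradicts visibility. This proves the claim, so $y$ determines $x$.

Now take a second long occurrence $(\tilde c,\tilde c']$ of length $y$, in a string $\tilde t$. Its first letter is also $x$, and (7) gives $c'\equiv\tilde c'\pmod{\beta\omega_x}$.

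Let $z\ne x$ be covered by the first occurrence. Write $c'=\pi_z+\xi$, where $0<\xi<\beta^3\omega_z$ by (4). Since $\beta^5\omega_z$ divides $\omega_x$,
$$\tilde c'\equiv\mathrm{code}(z)\,\beta^4\omega_z+\xi\pmod{\beta^5\omega_z}.$$
So $\beta^3\omega_z$ does not divide $\tilde c'$, and (5) gives $\tilde t-\tilde c'<\beta^4\omega_z/2$. Rounding $\tilde t$ down to a multiple of $\beta^4\omega_z$ therefore gives $\tilde c'-\xi$, and the digit of $\tilde t$ at that place is $\mathrm{code}(z)$.

Hence $z$ is a letter of $\tilde t$, with marker $\tilde c'-\xi<\tilde c'$. It comes after $x$, so the second occurrence covers it. Exchanging the two occurrences gives the reverse inclusion. ∎

**Step ③.** *Some closed set of size at most $K+L-M$ contains all long words.*

*Proof.* Let $\mathcal G$ consist of the subwords covered by long occurrences. The merges create at most $K$ token lengths, so $|\mathcal G|\le K$ by Step ②.

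For a member of $\mathcal G$, take a shortest occurrence that covers exactly that word. This occurrence was formed by merging two others. By minimality, each of these covers a nonempty proper part of the word. Thus $\mathcal G$ is closed.

The final tokens split the $M$ long words into at most $L$ pieces, each a letter or a member of $\mathcal G$. Joining each word's pieces from left to right adds at most $L-M$ members and keeps the set closed. ∎

**Step ④.** *A closed set containing all long words has size at least $hQ^2(7|E|+\tau(G))-M$.*

*Proof.* We first show that a closed set $\mathcal H$ containing all base words has size at least $4|E|+\tau(G)$. Let $U=\{v:v_1v_2\in\mathcal H\}$. For an edge $e=uv$, count the members that contain $e$ and are subwords of $u_1u_2ev_1v_2$.

There are at least four. Three are the base words of $e$, and the fourth is a child of the five-letter word with length three or four.

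If $u,v\notin U$, there are at least five. In that case, all four internal nodes of the five-letter word's parse tree contain $e$. The overlapping members $u_2e$ and $ev_1$ cannot both be among these nodes.

So $|\mathcal H|$ is at least $4|E|+|U|$ plus the number of edges not covered by $U$. Adding one endpoint of each such edge to $U$ gives a vertex cover, which proves the bound.

Now take a closed set containing all long words, and fix a parse tree for each of them. Call a node **crossing** if its label meets at least two windows. By (P2), and because no letter repeats within a long word, all crossing nodes have distinct labels.

Deleting the crossing nodes leaves subtrees, possibly single leaves, each within one window. Let $f_{i,a}$ count these subtrees in window $i$ of the words with tag $a$. A binary tree cut into $f$ such subtrees has $f-1$ crossing nodes. There are thus $\sum_{i,a}f_{i,a}-M$ crossing nodes in total.

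Let $\mathcal G_{i,a}$ be the set of internal labels of the subtrees counted by $f_{i,a}$. These sets are closed, and they are pairwise disjoint by (P1). Adding at most $f_{i,a}-3|E|$ words to $\mathcal G_{i,a}$ gives a closed set containing copy $(i,a)$ of every base word. Hence
$$|\mathcal G_{i,a}|+f_{i,a}\ge7|E|+\tau(G).$$
Summing over the $hQ^2$ copies proves the step. ∎

*Proof of Lemma 3.* Steps ③ and ④, together with (1) and $M=4.5nQ^2$, give
$$L\ge M+hQ^2(\tau(G)-\psi)-K_0\ge M+\tfrac\gamma2nhQ^2=(1+\gamma h/9)M. \qquad∎$$

## D Proof of Forward Step of Theorem 3

**Lemma 4.** *If $\tau(G)\le\psi$, then every outcome of Reduction 2 has $\mathrm{OPT}_{\rm dir}\le Cnw$.*

*Proof.* Let $U$ be a vertex cover of size at most $\psi$. Each edge $e$ chooses an endpoint $u$, taking the one outside $U$ if there is one. Put the $w$ entries of $z_{e,u}$ in the vocabulary. Also include all test strings of vertices in $U$. This uses at most $d+\psi r=K$ tokens.

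The vector $x_e-B_{e,u}z_{e,u}$ has entries in $\{0,\dots,14\}$. Each edge string is therefore a sum of 15 port values and at most 14 ones.

A vertex outside $U$ is chosen by all its edges, so all its port values are tokens. Every test string thus needs at most $12000k$ tokens. The total is at most $29d+12000knr\le Cnw$. ∎

## E Proof of Backward Step of Theorem 3

All linear algebra is over $\mathbb Q$. We use the following Chernoff bound: a sum of independent indicators with mean at least $\mu$ falls below $\mu/2$ with probability at most $\exp(-\mu/8)$. As $\lambda\le k\le R$ and $R\ge240000$, we have
$$K+1\le M+1\le3nw\le18000R^5\le R^6. \tag{8}$$

Let $x\in\mathbb Z^d$ collect the edge strings. Let $Z$ be the $3nw\times d$ matrix, with one row per port, that maps $x$ to the vectors $B_{e,u}^{-1}x_e$. Let $\Phi$ be the $nr\times3nw$ matrix that counts how often each test draws each port. The vector of all string-lengths is then
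$$t=Tx-\begin{pmatrix}0\\ \Phi f\end{pmatrix},\qquad T=\begin{pmatrix}I\\ \Phi Z\end{pmatrix}, \tag{9}$$
where $f$ is the fractional part of $Zx$.

For any matrix $A$ with one row per string, write $X_A$ for its edge rows and $Y_A$ for its test rows. Its **defect** is
$$S_A=\Phi ZX_A-Y_A.$$
For $F\subseteq E$, write $X_{A,F}$ for the rows belonging to edges in $F$.

A **short parse** is a nonnegative integer $M\times(K+1)$ matrix $A$ with entry sum at most $hnw$, such that $t$ lies in its column space $\mathrm{col}(A)$. If $\mathrm{OPT}_{\rm dir}\le hnw$, then counting the uses of each token in each string gives a short parse.

**Lemma 5.** *If $\tau(G)\ge\psi+\gamma n$, then with probability at least $0.95$ there is no short parse.*

The proof has four steps, followed by a count of tests. Step ① is the standard expander-code argument (Sipser and Spielman, 1996). The passage to a small submatrix in Step ③ is in the spirit of arguments for matrix rigidity (Friedman, 1993).

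**Step ①.** *With probability at least $0.98$, every nonzero pair $(y,y')$ with $B_0y=B_1y'$ has more than $w/1000$ nonzero entries.*

*Proof.* Suppose such a pair is supported on $s\le w/1000$ columns of $[B_0\mid B_1]$. Every row that meets these columns meets at least two of them. Each column has at most eight nonzero entries, so at most $4s$ rows meet these columns.

Fix $s$ columns and $4s$ rows. The random permutations send all these columns into these rows with probability at most $(4s/w)^{7s}$. The failure probability is therefore at most
$$\sum_{1\le s\le w/1000}\binom{2w}{s}\binom{w}{4s}\Big(\frac{4s}{w}\Big)^{7s}\le\sum_{1\le s\le w/1000}\Big(128\,\mathrm e^5\frac{s^2}{w^2}\Big)^s\le\sum_{s\ge1}0.019^s<0.02. \qquad∎$$

**Step ②.** *With probability at least $0.99$, every short parse $A$ satisfies*
$$\operatorname{rank}S_A\le\psi r+2\eta nr,\qquad\operatorname{rank}X_A\ge d-\eta nr. \tag{10}$$

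*Proof.* Fix the matrices and the tests' draws, so that only $x$ is random. Let $j(A)=\operatorname{rank}[A\mid T]-\operatorname{rank}A$.

For fixed $A$ and $f$, consider the vectors $x$ for which the right side of (9) lies in $\mathrm{col}(A)$. They form either the empty set or an affine subspace of codimension $j(A)$. In such a subspace, some $j(A)$ coordinates are determined by the others. It thus contains $x$ with probability at most $p^{-j(A)}$.

By (8), there are at most $(M(K+1)+1)^{hnw}\le R^{12hnw}$ candidate matrices $A$. There are at most $15^{3nw}$ candidates for $f$, since $B_{e,u}$ maps the corresponding block of $f$ into $\{0,\dots,14\}^w$.

Now $p^{\eta nr}=R^{13hnw}$. By a union bound, the probability that some short parse has $j(A)>\eta nr$ is at most $(15^3/R)^{nw}<0.01$.

Suppose then that $j(A)\le\eta nr$. Eliminating with the identity block of $T$ gives $\operatorname{rank}[A\mid T]=d+\operatorname{rank}S_A$. Since $\operatorname{rank}A\le d+\psi r+1$, the first bound in (10) follows.

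The space $\mathrm{col}(A)\cap\mathrm{col}(T)$ has dimension $d-j(A)$. Projection onto the edge rows maps it injectively into $\mathrm{col}(X_A)$, which gives the second bound. ∎

There are too many short parses for a union bound over the tests' draws, so we pass to a smaller object. A **sketch** is a nonnegative integer matrix with $M$ rows and $D=18nr/\eta$ columns, each of sum at most $h/\eta$. By (8), the number of sketches is at most
$$(M+1)^{Dh/\eta}\le R^{108hnr/\eta^2}=R^{7.2\lambda nr}. \tag{11}$$

**Step ③.** *If a short parse satisfies (10), then some sketch $H$ satisfies*
$$\operatorname{rank}S_H\le\psi r+2\eta nr,\qquad\operatorname{rank}X_{H,F}\ge3nr\quad\text{whenever }|F|\ge4\eta n. \tag{12}$$

*Proof.* Delete the columns of the parse whose sum exceeds $h/\eta$. There are at most $\eta nw$ of them. If $|F|\ge4\eta n$, the rows of $F$ still have rank at least
$$w|F|-\eta nr-\eta nw\ge2\eta nw.$$
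For each such $F$, fix $2\eta nw$ remaining columns that are independent on these rows.

Keep each remaining column independently with probability $3/(\eta\lambda)\le1$. For a given $F$, the expected number of its fixed columns that survive is $6nr$. At least $3nr$ survive for every $F$, except with probability at most $2^{|E|}\exp(-3nr/4)<1/2$.

By (8), the expected number of surviving columns is at most $9nr/\eta=D/2$. So at most $D$ survive with probability at least $1/2$.

Some outcome has both properties. Pad it with zero columns to obtain $H$. Deleting columns and adding zero columns cannot increase the rank of the defect. ∎

For a sketch $H$ and a set $J$ of tests, we make the following definitions.

- The **vector** of a port is its row in $ZX_H$.
- $W\subseteq\mathbb Q^D$ is the span of the rows of $S_H$ indexed by $J$.
- $W^+$ is a subspace containing $W$ that maximises
$$\#\{\text{ports whose vector lies in }W^+\}-3\lambda\dim W^+.$$
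Ties are broken by a fixed rule that depends only on $W$ and the port vectors.
- A port is **live** if its vector lies outside $W^+$. A vertex is **active** if it has at least $w/2000$ live ports.
- A **coincidence** is a test outside $J$, at an active vertex, that has at least $k$ live draws and whose row of $S_H$ lies in $W$.

There are $3nw$ ports, so comparing $W^+$ with $W$ gives
$$\dim W^+\le\dim W+\frac{3nw}{3\lambda}\le2nr. \tag{13}$$
Comparing $W^+$ with larger subspaces shows that an $i$-dimensional subspace of $\mathbb Q^D/W^+$ contains the images of at most $3\lambda i$ live ports. A uniform live port of an active vertex therefore falls in such a subspace with probability at most
$$\frac{3\lambda i}{w/2000}=\frac{i}{q^2}. \tag{14}$$

**Step ④.** *With probability at least $0.98$, both of the following hold.*

*(a) For every vertex and every set of at least $w/2000$ of its ports, fewer than $\eta r$ of its tests have fewer than $k$ draws in that set.*

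*(b) Every pair $(H,J)$ has fewer than $\eta nr$ coincidences.*

*Proof.* Fix $B_0$ and $B_1$.

For (a), a test has at least $2k$ draws in a given set in expectation. It has fewer than $k$ with probability at most $\exp(-k/4)$. Take a union bound over vertices, sets of ports, and sets of $\eta r$ tests. Since $\eta rk/4=4w$, the failure probability is at most $n\,2^{3w}2^r\exp(-4w)<0.01$.

For (b), fix $(H,J)$ and condition on the draws of the tests in $J$. This fixes $W$, $W^+$, the live ports and the active vertices. The other tests remain independent.

Consider one of those tests, at an active vertex. Condition on which of its draws are live, and suppose that at least $k$ are. Condition also on the outcomes of all its draws except the first $k$ live ones. These $k$ draws are then independent and uniform among the vertex's live ports.

The test's row of $S_H$ is the sum of its drawn port vectors, minus a fixed row of $Y_H$. For this row to lie in $W$, the $k$ remaining vectors must have one prescribed sum modulo $W^+$. By (14) and SubLemma 1 below, this has probability at most $3R^{-k}\le R^{-k/2}$.

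So a given set of $\eta nr$ tests consists of coincidences with probability at most $R^{-k\eta nr/2}=R^{-8\lambda nr}$. There are at most $4^{nr}$ choices for this set and for $J$. By (11), the failure probability is at most $4^{nr}R^{-0.8\lambda nr}<0.01$. ∎

*Proof of Lemma 5.* With probability at least $0.95$, the conclusions of Steps ①, ② and ④ all hold. Assume that they do, and that a short parse exists.

Take the sketch $H$ from Step ③, and let $J$ index a basis of the rows of $S_H$. Then $|J|\le\psi r+2\eta nr$, and every row of $S_H$ lies in $W$.

Let $F$ be the set of edges with no active endpoint. Take $e=uv\in F$ and any vector $a$ orthogonal to $W^+$. The two vectors
$$B_{e,u}^{-1}X_{H,\{e\}}\,a\qquad\text{and}\qquad B_{e,v}^{-1}X_{H,\{e\}}\,a$$
can be nonzero only at live ports. Together they have fewer than $w/1000$ nonzero entries, so both vanish by Step ①.

Hence $X_{H,\{e\}}\,a=0$ for every such $a$. This means that all rows of $X_{H,F}$ lie in $W^+$. By (12) and (13), $|F|<4\eta n$.

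The active vertices, together with one endpoint of each edge in $F$, form a vertex cover. So at least $\psi+\gamma n-4\eta n$ vertices are active, and each has $r$ tests. At most $\psi r+2\eta nr$ of these tests are in $J$. By Step ④(a), at most $\eta nr$ of them have fewer than $k$ live draws.

All the others are coincidences. There are at least $(\gamma-7\eta)nr\ge3\eta nr$ of them, which contradicts Step ④(b). ∎

### E.1 Proof that Sums of Spread Vectors Rarely Take a Given Value

**SubLemma 1.** *Let $1\le k\le q$. Suppose that a distribution on a vector space gives every $i$-dimensional subspace probability at most $i/q^2$, for all $i\ge0$. Then the sum of $k$ independent samples equals any fixed vector with probability at most $3(k/q)^k$.*

*Proof.* Let $P$ be the probability in question. Draw $q$ independent samples, and call an index **dependent** if its sample lies in the span of the earlier samples. Given the past, each index is dependent with probability at most $1/q$. The number $\nu$ of dependent indices thus satisfies
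$$\mathbb E[2^\nu]\le(1+1/q)^q<3.$$

The samples at the other indices are linearly independent. A set of indices whose samples have the prescribed sum is therefore determined by the dependent indices it contains. So there are at most $2^\nu$ such sets.

The expected number of such sets of size $k$ is $\binom qkP$. Hence $P\le3/\binom qk\le3(k/q)^k$. ∎

## F Proof of Theorem 4

Suppose that such an approximation algorithm exists. Let $b=\lfloor n^\alpha\rfloor$, for a small constant $0<\alpha<\delta$.

Given $u\in\{0,\dots,2^b-1\}^{4n}$, form the dataset with strings $t_i=u_i+(k+1)2^b$ and budget $K=2n$. Then $\log N=\Theta(b)$, so $\log N/\log\log N=\Theta(b/\log n)$. For $\alpha<1/2$ and large $n$, we also have $K\ge\log^2N$.

We compare the uniform distribution on $u$ with a **planted** one. To sample the latter, draw $A$ as in Assumption 1 and view it as an integer matrix. Draw $s$ uniformly from $\{0,\dots,2^b-1\}^n$. Draw a vector $e$ of $4n$ integers with $b$ bits each, where every bit independently equals 1 with probability $n^{-\delta}$. Set $u=(As+e)\bmod2^b$.

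**Step ①.** *With probability $1-o(1)$, a planted dataset has $\mathrm{OPT}_{\rm dir}\le4n(2k+2)$.*

*Proof.* Use the nonzero entries of $s$ and the powers $1,2,\dots,2^b$ as tokens. This is within the budget. We have $t_i=(As)_i+e_i+j2^b$ for some $0\le j\le k+1$, so $t_i$ needs at most $2k+1+\mathrm{ones}(e_i)$ tokens.

The expected total number of ones in $e$ is $4nbn^{-\delta}=o(n)$. Markov's inequality completes the step. ∎

**Step ②.** *With probability $1-o(1)$, a uniform dataset has $\mathrm{OPT}_{\rm dir}>bn/\log(5n)$.*

*Proof.* We count the datasets that can be compressed to at most $L=bn/\log(5n)$ tokens. No useful token is longer than $(k+2)2^b$, so there are at most $((k+2)2^b)^{2n}$ vocabularies.

Given the vocabulary, the dataset is determined by a list of at most $L$ token indices, each with a flag marking the end of a string. There are at most $(4n+3)^L\le(5n)^L=2^{bn}$ such lists.

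So at most $(k+2)^{2n}2^{3bn}=o(2^{4bn})$ of the $2^{4bn}$ datasets have $\mathrm{OPT}_{\rm dir}\le L$. ∎

**Step ③.** *The approximation algorithm contradicts Assumption 1.*

*Proof.* The gap between Steps ① and ② is $\Omega(b/\log n)$. Running the algorithm and counting the tokens it produces therefore distinguishes planted from uniform $u$ with advantage $1-o(1)$. This takes time $2^{b^{O(1)}}=2^{n^{O(\alpha)}}$.

Let $\mathcal P_j$ be the distribution in which the lowest $j$ bits of all entries are planted, and all higher bits are uniform. Then $\mathcal P_0$ is uniform and $\mathcal P_b$ is planted. For some $0\le j<b$, we can thus distinguish $\mathcal P_j$ from $\mathcal P_{j+1}$ with advantage at least $1/(2b)$, which exceeds $n^{-\delta}$ for large $n$.

Write $y^{(j)}$ for the vector of bits of place value $2^j$ in an integer vector $y$. In the planted distribution,
$$u^{(j)}\equiv As^{(j)}+e^{(j)}+g\pmod2,\qquad g=\big(A(s\bmod2^j)+(e\bmod2^j)\big)^{(j)}.$$
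Both the carry $g$ and the lowest $j$ bits of $u$ depend only on $A$ and the lowest $j$ bits of $s$ and $e$.

Given a challenge $(A,v)$, sample those bits of $s$ and $e$, and compute $g$ and the lowest $j$ bits of $u$. Set $u^{(j)}=(v+g)\bmod2$, and fill the higher bits uniformly. If $v$ is a sparse LPN sample, then $u$ follows $\mathcal P_{j+1}$. If $v$ is uniform, then $u$ follows $\mathcal P_j$.

Fixing the best choice of the sampled bits gives a circuit of size $2^{n^{O(\alpha)}}$ with advantage greater than $n^{-\delta}$. For small enough $\alpha$, this contradicts Assumption 1 and proves Theorem 4. ∎
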